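# Group-Strategyproof Cost Sharing for Survivable Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how to share the cost of an undirected network in which each of $k$ players asks for a prescribed number, at most $r$, of disjoint paths between two terminals. For $r=1$, Moulin mechanisms with constant budget balance and polylogarithmic social cost approximation are known, also with penalties. To our knowledge, no subpolynomial guarantee was known for general instances with larger $r$.

Our main result is that the optimal cost, as a function of the set of players, is within a factor $\gamma$ of a coverage function. Here $\gamma=r^4\,2^{O(\sqrt{\log k})}$ for edge-disjoint paths and $\gamma=r^7\,2^{O(\sqrt{\log k})}$ for vertex-disjoint paths. Consequently, for arbitrary terminal pairs, requirements and penalties, there is a group-strategyproof Moulin mechanism whose budget balance and social cost factors obey the same bounds. Both are $k^{o(1)}$ if $r=k^{o(1)}$. For fixed $r$, such a mechanism can be constructed in randomized polynomial time, at the loss of a factor logarithmic in the size of the graph.

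We also show that the guarantees for $r=1$ do not extend. Already for $r=2$, there are instances on which every $\beta$-budget balanced Moulin mechanism is $\Omega(k^{1/(\lceil\beta\rceil+1)}/\beta^2)$-approximate. For vertex-disjoint paths, a polynomial dependence on $r$ is necessary.

## 1 Introduction

### 1.1 Motivation

Customers of a shared network often want connections that survive failures. This leads to the *survivable network design problem (SND)*. An instance consists of an undirected multigraph $G$ with non-negative edge costs and a set $U$ of $k\ge2$ players. Player $i$ has two terminals $s_i\neq t_i$ and a positive integer requirement $r_i\le r$. A subgraph serves $i$ if it contains $r_i$ disjoint $s_i,t_i$-paths. The paths are edge-disjoint in the *edge version* and internally vertex-disjoint in the *vertex version*.

Each edge can be bought only once, and we assume that $G$ serves all players. We write $C(S)$ for the minimum cost of a subgraph that serves every player in $S\subseteq U$.

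In the *prize-collecting* variant, player $i$ can instead be served individually at a penalty $\pi(i)$. The cost of $S$ becomes

$$C^\pi(S)=\min_{Q\subseteq S}\big(C(Q)+\pi(S\setminus Q)\big).$$

Sufficiently large penalties give back $C$.

### 1.2 Cost-Sharing Mechanisms

Each player privately values the service. A mechanism collects bids, selects the players to serve, and charges them. It should resist collusion, roughly recover its cost, and select a socially reasonable set. Moulin [23] showed that *cross-monotonic* cost shares give resistance to collusion. Roughgarden and Sundararajan [25] introduced the social cost objective by which the selected set is judged.

This approach works well for Steiner trees [18, 25] and Steiner forests [6, 20]. Gupta, Könemann, Leonardi, Ravi and Schäfer [12] extended it to prize-collecting Steiner forests. A good approximation algorithm is not sufficient, however. Immorlica, Mahdian and Mirrokni [15] proved that cross-monotonic cost shares for vertex cover recover only a polynomially small fraction of the cost.

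Like vertex cover and Steiner forest, the edge version of SND has a 2-approximation algorithm [17]. We ask which of the two it resembles as a cost-sharing game. Metric tree embeddings, used in [12] to bound the social cost, do not answer this, because they do not keep paths disjoint.

### 1.3 Our Results and Techniques

A *coverage function* assigns to each player a subset of a finite ground set with non-negative weights. It maps $S$ to the weight of the union of the subsets of its players. Such functions are non-decreasing and submodular.

**Theorem 1 (Coverage Theorem)** *For every SND instance there is a coverage function $f$ with $f(S)\le C(S)\le\gamma f(S)$ for all $S\subseteq U$. Here $\gamma=r^4\,2^{O(\sqrt{\log k})}$ in the edge version and $\gamma=r^7\,2^{O(\sqrt{\log k})}$ in the vertex version.*

Together with the mechanism of [12] for submodular costs with penalties, this gives the following.

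**Theorem 2** *Every SND instance with penalties has a Moulin mechanism whose budget balance and social cost approximation factors are both $r^4\,2^{O(\sqrt{\log k})}$ in the edge version and $r^7\,2^{O(\sqrt{\log k})}$ in the vertex version.*

*For fixed $r$ and graphs of size $n$, a randomized polynomial-time algorithm constructs, with high probability, a polynomial-time Moulin mechanism with both factors $2^{O(\sqrt{\log k})}\log n$.*

Unlike for $r=1$, constant budget balance is incompatible with subpolynomial social cost approximation.

**Theorem 3** *Let $\beta\ge1$ and $b=\lceil\beta\rceil+1$. For infinitely many $k$ there is an instance with $r=2$, a common terminal and no penalties, on which no $\beta$-budget balanced Moulin mechanism is better than $(k^{1/b}-1)/b^2$-approximate. This holds in both versions.*

| problem | upper bound $(\beta,\alpha)$ | lower bound |
|---|---|---|
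| $r=1$ | $(3,O(\log^2k))$ [12] | $\alpha=\Omega(\log^2k/\beta)$ [26] |
| edge version | both $r^4\,2^{O(\sqrt{\log k})}$ | $\alpha=\Omega(k^{1/(\lceil\beta\rceil+1)}/\beta^2)$ for $r=2$ |
| vertex version | both $r^7\,2^{O(\sqrt{\log k})}$ | the same; $\beta=r^{\Omega(1)}$ for $r=k+1$ |

**Table 1** Budget balance ($\beta$) and social cost approximation ($\alpha$) of Moulin mechanisms for SND with penalties. The last two rows are proved here.

To prove Theorem 1, we delete a random set of edges at each cost scale $\Lambda$, without knowing $S$. Edge $e$ is deleted with probability not much larger than $c(e)/\Lambda$, so a cheap solution for $S$ loses few edges. If $S$ is expensive, on the other hand, then at some scale the deletion leaves many almost disjoint violated cuts. A coverage function can count these cuts.

The main difficulty is that a cut may be violated by a single unit, so cuts cannot be treated approximately. We partition the graph recursively and, in each part, delete a few cuts that can stand in for all relevant others at no loss. A dimension argument for algebraic varieties bounds how many are needed.

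### 1.4 Related Work

Every non-decreasing subadditive function is within a factor $O(\sqrt k\log k)$ of the square root of an additive function [3]. This yields Moulin mechanisms with guarantees $\tilde O(\sqrt k)$, and we know of no better earlier bound for general SND.

More is known under weaker incentive constraints. Georgiou and Swamy [10] gave strategyproof, cost-recovering mechanisms with logarithmic social cost approximation for survivable network design. Bleischwitz, Monien and Schoppmann [4] gave weakly group-strategyproof mechanisms for subadditive costs. Online SND was studied by Gupta, Krishnaswamy and Ravi [13] and, with a small loss in connectivity, by Hajiaghayi and Seddighin [14]. Deleting edges to push connectivities below a threshold is the multi-route cut problem [8].

We borrow several tools. Our dual solutions come from the augmentation algorithms of [11, 27]. The random order in Section 3.2 is in the spirit of [9]. Splitting along small balanced cuts is used in [5, 19]. The encoding of terminal cuts by a gammoid with sink copies is due to Kratsch and Wahlström [22]. The minimax step and the balancing of parameters follow Alon, Karp, Peleg and West [1].

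### 1.5 Organization of the Paper

Section 2 gives definitions and a normal form. Section 3 constructs the coverage function from a Deletion Lemma, which is proved in Section 4. Section 5 derives Theorems 1 and 2. Section 6 contains the lower bounds.

## 2 Preliminaries

### 2.1 Moulin Mechanisms

A *cost-sharing method* $\xi$ specifies a share $\xi_i(S)\ge0$ for all $i\in S\subseteq U$. It is *cross-monotonic* if $\xi_i(S)\ge\xi_i(S')$ whenever $i\in S\subseteq S'$. It is *$\beta$-budget balanced* for $C$ if, for all $S$,

$$C(S)/\beta\le\sum_{i\in S}\xi_i(S)\le C(S).$$

The *Moulin mechanism* $M(\xi)$ starts with all players and repeatedly removes one whose current share exceeds his bid. It serves the remaining players and charges them their shares. For cross-monotonic $\xi$, which we always assume, it is *group-strategyproof* [23]: no coalition can misreport so that one member gains and none loses.

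### 2.2 Social Cost Approximation

Given valuations $v_i\ge0$, the *social cost* of $S$ is $C(S)+\sum_{i\notin S}v_i$. A mechanism is *$\alpha$-approximate* if, under truthful bids, its output always has social cost at most $\alpha$ times the minimum. Let $H_k$ be the $k$-th harmonic number.

**Theorem 4 ([12, Theorem 5 and Remark 2])** *Let $f$ be non-decreasing and submodular with $f(\emptyset)=0$. For all penalties $\pi$, there is a 1-budget balanced and $(2H_k+1)$-approximate Moulin mechanism for $f^\pi$. It runs in polynomial time given a value oracle for $f$.*

### 2.3 Networks

A *network* consists of a vertex set $V$, a multiset of cost-free *hyperedges* (subsets of $V$), and a set $E$ of *links* (ordinary edges) with costs $c(e)\ge0$. A hyperedge or link *crosses* $X\subseteq V$ if it meets both $X$ and $V\setminus X$. Let $d(X)$ be the number of hyperedges crossing $X$, and let $\delta(X)$ be the set of links crossing $X$. Like every hypergraph cut function, $d$ is submodular and posimodular:

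$$d(X)+d(Y)\ge d(X\cap Y)+d(X\cup Y),\qquad d(X)+d(Y)\ge d(X\setminus Y)+d(Y\setminus X).$$

A set $X$ is *deficient* for player $i$ if it contains exactly one of $s_i,t_i$ and $d(X)<r_i$. It is deficient for $S$ if it is deficient for some $i\in S$. A set $F$ of links *serves* $S$ if it meets $\delta(X)$ for every $X$ deficient for $S$. The resulting minimum cost $C(S)$ is non-decreasing and subadditive. We write $T$ for the set of all terminals, so $|T|\le2k$.

Networks capture the following *element version* of SND. Fix a set $R$ of reliable vertices that contains the terminals. The *elements* are the edges and the vertices outside $R$. A subgraph serves $i$ if $s_i$ and $t_i$ remain connected in it after the removal of any $r_i-1$ or fewer elements. By Menger's theorem, this is the edge version when all vertices are reliable.

**Lemma 1** *The cost function of the element version is the cost function of a network.*

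*Proof* Split each unreliable vertex into one copy per incident edge, and let the copies form a hyperedge. Then replace each edge $e=uv$ by a link $ux_e$ of cost $c(e)$ and a hyperedge $\{x_e,v\}$, where $x_e$ is a new vertex. Elements now correspond to hyperedges.

Removing a set $Q$ of elements disconnects $s_i$ from $t_i$ in an edge set $F$ exactly if the links of $F$ and the hyperedges outside $Q$ do not connect them. Equivalently, some set separating $s_i$ from $t_i$ is crossed by no link of $F$ and by no hyperedge outside $Q$. $\square$

## 3 Coverage Technique

Throughout, let

$$D=\max\{4,\lceil\sqrt{\log_2 (2k)}\,\rceil\},\qquad M=2^D.$$

Then $M\ge16$ and $M^D\ge2k$. This section proves the following theorem.

**Theorem 5** *For every network there is a coverage function $f$ with $f\le C\le O(r^4\,80^D\log^3k)\cdot f$.*

### 3.1 Chain Lemma

A *$\Lambda$-chain* for $S$ is a nested family of sets that are deficient for $S$, with weights $y_X\ge0$ such that

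$$\sum_Xy_X\ge\Lambda\qquad\text{and}\qquad\sum_{X:\,e\in\delta(X)}y_X\le c(e)\quad\forall e\in E.\tag{1}$$

Let $N_\Lambda(S)$ be the maximum number of $\Lambda$-chains for $S$ whose largest sets are pairwise disjoint. This number is non-increasing in $\Lambda>0$. It is at most $2k$, because every deficient set contains a terminal. If it is positive, then (1) implies $\Lambda\le C(S)$.

A family of proper non-empty subsets of $V$ is *uncrossable* if, together with $X$ and $Y$, it contains both $X\cap Y$ and $X\cup Y$, or both $X\setminus Y$ and $Y\setminus X$.

**Theorem 6 ([27])** *Suppose every member of an uncrossable family is crossed by a link. Then there are a link set $F$ crossing all members and weights $y\ge0$ on a laminar subfamily, such that $y$ satisfies the link constraints in (1) and $c(F)\le2\sum_Xy_X$.*

**Lemma 2 (Chain Lemma)** *If $C(S)>0$, there is a power of two $\Lambda\in[C(S)/(16rk),\,C(S)]$ with $C(S)\le O(r\log k)\cdot\Lambda N_\Lambda(S)$.*

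*Proof* Let $\rho(X)$ be the largest requirement of a player in $S$ separated by $X$, and $0$ if there is none. For a link set $F$, consider the function

$$\rho(X)-d(X)-r|F\cap\delta(X)|.$$

It is weakly supermodular, being a weakly supermodular function minus a cut function [11]. So if its maximum is positive, its maximizers form an uncrossable family of deficient sets.

Start with $F=\emptyset$ and repeatedly add the links that Theorem 6 provides for this family. Each round lowers the maximum, so $F$ serves $S$ after at most $r$ rounds. Hence one round has weights of total $Y\ge C(S)/(2r)$.

For $X$ in the laminar family of that round, let $h(X)$ be the largest weight of a nested subfamily whose sets are contained in $X$. If $X'\subsetneq X$, then $h(X')\le h(X)-y_X$. Thus the sets with $h(X)-y_X<z\le h(X)$ are pairwise disjoint, and each is the largest set of a $z$-chain. It follows that

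$$Y\le\int_0^YN_z(S)\,dz.$$

The values $z<Y/(4k)$ contribute at most $Y/2$. The others are covered by $O(\log k)$ intervals $[\Lambda,2\Lambda)$, where $\Lambda\ge Y/(8k)$ is a power of two. Each such interval contributes at most $\Lambda N_\Lambda(S)$. $\square$

### 3.2 Hitting Lemma

Let $Z\subseteq E$ be a set of deleted links. A deficient set $X$ is *exposed* if $\delta(X)\subseteq Z$. Let $\nu(S,Z)$ be the minimum number of vertices needed to meet all exposed sets that are deficient for $S$.

**Lemma 3 (Hitting Lemma)** *For every $Z$ there are jointly distributed random sets $W_i\subseteq T$, $i\in U$, with the following property. For every $S$, the union $W(S)=\bigcup_{i\in S}W_i$ always has size at least $\nu(S,Z)$. For every $F$ that serves $S$,*

$$\mathbf E|W(S)|\le2rH_{2k}\,|F\cap Z|.$$

*Proof* Let $g(X)=d(X)+r|\delta(X)\setminus Z|$, which is again a cut function. Player $i$ has two *demands*, $(s_i,t_i,r_i)$ and $(t_i,s_i,r_i)$. For a demand $(s,t,\rho)$ and $Q\subseteq T$, define

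$$\lambda(Q)=\min\Big(\{\rho\}\cup\{g(X): s\in X,\ X\cap(Q\cup\{t\})=\emptyset\}\Big).$$

This function is non-decreasing. It is also submodular. If $\lambda(Q),\lambda(Q')<\rho$, take the intersection and the union of the two minimizing sets. Otherwise the submodular inequality follows from monotonicity.

Order $T$ uniformly at random. A demand *picks* $w$ if adding $w$ to the set of its predecessors increases $\lambda$. Let $W_i$ consist of the vertices picked by the two demands of $i$.

Suppose an exposed set $X$ contains $s$ but not $t$, and $g(X)<\rho$. If the demand picks no vertex of $X$, then submodularity gives $\rho=\lambda(T)\le\lambda(T\setminus X)\le g(X)$, a contradiction. So $W(S)$ meets all exposed sets that are deficient for $S$.

For the upper bound, fix $Q\subseteq T$. Call $w\in Q$ *pivotal* if $\lambda(Q)>\lambda(Q\setminus\{w\})$ for some demand $(s_w,t_w,\rho_w)$ of $S$. Let $X_w$ be an inclusion-minimal set attaining $\lambda(Q\setminus\{w\})$ for that demand. Then $X_w\cap Q=\{w\}$. Moreover, $X_w$ is exposed, so it contains an end of a link in $F\cap Z$.

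We claim that each vertex lies in at most $r$ of the sets $X_w$. First, if $X_w$ and $X_{w'}$ intersect, then $s_w\in X_{w'}$ or $s_{w'}\in X_w$. Otherwise posimodularity would make $X_w\setminus X_{w'}$ and $X_{w'}\setminus X_w$ smaller minimizers.

Every tournament has a Hamiltonian path. So the sets through a given vertex can be listed as $X_{w_1},\dots,X_{w_m}$ with $s_{w_{j+1}}\in X_{w_j}$. Let $Y_j$ be the union of the first $j$ sets, and let $w=w_{j+1}$. The set $Y_j\cap X_w$ contains $s_w$ and avoids $Q\cup\{t_w\}$. Hence $g(Y_j\cap X_w)>g(X_w)$, and submodularity gives $g(Y_{j+1})<g(Y_j)$. Since $g(Y_1)\le r-1$, we get $m\le r$.

Thus $Q$ has at most $2r|F\cap Z|$ pivotal vertices. The $j$-th vertex of the order is in $W(S)$ exactly if it is pivotal among the first $j$. This has probability at most $2r|F\cap Z|/j$. Summing over $j$ proves the bound. $\square$

### 3.3 Construction of the Coverage Function

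The next lemma connects the previous two. We prove it in Section 4.

**Lemma 4 (Deletion Lemma)** *For every $\Lambda>0$ there is a random set $Z\subseteq E$ such that, with $\Gamma=O(r^28^D)$,*

1. $\Pr[e\in Z]\le\Gamma c(e)/\Lambda$ *for every link $e$, and*
2. $\mathbf E\,\nu(S,Z)\ge N_\Lambda(S)/(2\cdot10^D)$ *for every $S\subseteq U$.*

*Proof (Theorem 5)* For every power of two $\Lambda$, draw $Z$ from Lemma 4 and then sets $W^\Lambda_i$ from Lemma 3. Define

$$U_\Lambda=\Big\{i:\frac{C(\{i\})}{16rk}\le\Lambda\le2k\,C(\{i\})\Big\},\qquad f_0(S)=\sum_\Lambda\Lambda\cdot\mathbf E\big|W^\Lambda(S\cap U_\Lambda)\big|.$$

The sum is finite, so $f_0$ is a coverage function. It vanishes when $C(S)=0$, so assume $C(S)>0$.

Only scales $\Lambda\le2kC(S)$ contribute. Each term is at most $2k\Lambda$, so the scales $\Lambda\le C(S)/k$ contribute at most $4C(S)$ in total. For each of the other $O(\log k)$ scales, apply Lemma 3 with an optimal solution $F$ for $S$. This bounds the term by $2rH_{2k}\Gamma C(S)$. Therefore

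$$f_0(S)\le O(r\Gamma\log^2k)\,C(S).\tag{2}$$

For the reverse bound, let $S'=\{i\in S:C(\{i\})\ge C(S)/(2k)\}$. Subadditivity gives $C(S')\ge C(S)/2$. The scale $\Lambda$ that Lemma 2 provides for $S'$ satisfies $S'\subseteq U_\Lambda$. Hence

$$f_0(S)\ge\frac{\Lambda N_\Lambda(S')}{2\cdot10^D}\ge\frac{C(S)}{O(r\,10^D\log k)}.$$

Dividing $f_0$ by the factor in (2) gives $f$. $\square$

## 4 Proof of the Deletion Lemma

We may assume that some link has positive cost, since otherwise there are no chains and $Z=\emptyset$ works.

The distributions that satisfy Condition 2 of Lemma 4 form a polytope. By the minimax theorem, it suffices to find, for every choice of weights $\omega(e)>0$, a distribution that satisfies Condition 2 and

$$\mathbf E\,\omega(Z)\le\frac\Gamma\Lambda\sum_{e\in E}\omega(e)c(e).\tag{3}$$

Fix $\omega$. Assign the amount $\omega(e)c(e)$ to one end of each link $e$. The *volume* $\operatorname{vol}(A)$ is the total amount assigned to the vertices of $A$.

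### 4.1 Decomposition Lemma

Our basic step takes a vertex set $K$, a set $E_K$ of links inside $K$, and numbers $\tau,\ell>0$. A link is *short* if its cost is at most $\ell$.

Let $A\subseteq P\subseteq K$. The hyperedges crossing $P$ are its *ports*, and those contained in $P$ are *inner*. Relative to $P$, we use the following notation.

- $I(A)$ is the set of ports whose vertices in $P$ all lie in $A$.
- $O(A)$ is the set of ports that avoid $A$.
- The remaining ports are *mixed*, and $m(A)$ is their number.
- $q(A)$ is the number of inner hyperedges that cross $A$.
- $w_P(A)$ is the $\omega$-weight of the short links of $E_K$ between $A$ and $P\setminus A$.

We call $A$ *admissible* if $q(A)+m(A)\le r-1$ and $w_P(A)\le\tau$. For $Y\subseteq P$, let

$$\kappa_A(Y)=q(Y)+|I(A)\setminus I(Y)|+|O(A)\setminus O(Y)|.$$

This measures the price of using $Y$ in place of $A$. Note that $\kappa_A(A)=q(A)$.

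The step has two phases. Ties are broken by a fixed rule.

*Splitting.* Start with the partition $\{K\}$. Replace a part $P$ by $A$ and $P\setminus A$ as long as there is an admissible $A\subseteq P$ such that

- (a) both $A$ and $P\setminus A$ have volume at least $\tau\ell$, or
- (b) both $I(A)$ and $O(A)$ have at least $3r$ members.

Then delete all links of $E_K$ between different parts.

*Repairing.* A subset $Y$ of a part $P$ is *closed* if no undeleted link of $E_K$ joins $Y$ to $P\setminus Y$. As long as some part $P$ has an admissible $A$ with $\kappa_A(Y)>q(A)$ for every closed $Y$, delete the links of $E_K$ between $A$ and $P\setminus A$.

At the end, every admissible $A$ has a *substitute* $A^*$, defined as an inclusion-minimal minimizer of $\kappa_A$ among the closed sets. By construction,

$$\kappa_A(A^*)\le q(A).\tag{4}$$

**Lemma 5** *A part with $p$ ports is repaired at most $14rp$ times.*

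*Proof* Form a graph $\mathcal G$ whose nodes are the hyperedges meeting the part $P$. Two nodes are adjacent if they meet a common component of the graph of undeleted links of $E_K$ on $P$. Repairs only remove edges from $\mathcal G$.

Fix an admissible $A$. Write $I=I(A)$ and $O=O(A)$, and let $Q$ be its set of mixed ports. We claim that the minimum $\mu(A)$ of $\kappa_A$ over closed sets equals the maximum number of node-disjoint $I,O$-paths in $\mathcal G-Q$.

If $Y$ is closed, the hyperedges counted by $\kappa_A(Y)$ separate $I$ from $O$ in $\mathcal G-Q$. Conversely, let $\Sigma$ be such a separator. Let $Y$ be the union of the components met by nodes reachable from $I\setminus\Sigma$ in $\mathcal G-Q-\Sigma$. Then $Y$ is closed, and $\kappa_A(Y)$ counts only members of $\Sigma$. The claim now follows from Menger's theorem.

Direct every edge of $\mathcal G$ both ways. For each port $e$, add a *copy* with an arc from every neighbour of $e$ and no outgoing arcs. Since no split of type (b) applies, we may assume by symmetry that $|I|<3r$. Let $J$ consist of $I$, $Q$ and the copies of $I$, so $|J|\le7r$. Any separator between the set of all ports and $J$ contains $I\cup Q$. Hence the maximum number of node-disjoint paths from the ports to $J$ is

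$$|I|+|Q|+\mu(A).$$

Repairing $A$ makes $A$ closed and lowers $\mu(A)$. So every repair lowers this path number for some set $J$ of at most $7r$ ports and copies.

Let $N$ be a square matrix indexed by the nodes of the digraph. It has independent complex variables on the diagonal and at the arcs, and zeros elsewhere. By Jacobi's identity, the minor of $N^{-1}$ with rows $R'$ and columns $J'$ equals, up to sign and the factor $\det N$, the minor of $N$ that omits rows $J'$ and columns $R'$. The terms of the latter correspond to systems of disjoint paths from $R'$ to $J'$, with all other nodes covered by disjoint cycles and loops. So the minor is not identically zero exactly if such paths exist. This is the standard representation of a gammoid [16].

Let $N'$ be the submatrix of $N^{-1}$ whose rows are the ports and whose columns are the ports and their copies. Let

$$\mathcal V\subseteq\mathbb C^{7r\times2p}$$

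be the Zariski closure of the set of products $BN'$, where $B$ ranges over all $7r\times p$ matrices and $N$ over all its invertible specializations. The variety $\mathcal V$ is irreducible, because it is the closure of the image of a dense open subset of an affine space. For $|J|\le7r$, the maximum rank of the columns $J$ on $\mathcal V$ is the path number of $J$.

A repair sets some variables to zero and lowers one of these ranks. It therefore replaces $\mathcal V$ by a proper irreducible subvariety, which has smaller dimension. The initial dimension is at most $14rp$. $\square$

**Lemma 6 (Decomposition Lemma)** *Let $x=d(K)+2r\operatorname{vol}(K)/(\tau\ell)$. The parts satisfy $\sum_Pd(P)\le3x$. The deleted links have weight at most $44r\tau x+\operatorname{vol}(K)/\ell$.*

*Proof* There are at most $\operatorname{vol}(K)/(\tau\ell)$ splits of type (a). Every split raises $\sum_Pd(P)$ by $m(A)+2q(A)\le2r$.

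Consider the potential $\sum_P\max\{d(P)-3r,0\}$. A split of type (a) raises it by at most $2r$. A split of type (b) lowers it by at least $r$, because both new parts have at least $3r$ ports. So there are at most $x/r$ splits of type (b). This gives $\sum_Pd(P)\le3x$ and at most $2x$ splits in total.

By Lemma 5, there are at most $42rx$ repairs. Each split or repair deletes short links of weight at most $\tau$. All other links inside $K$ have total weight at most $\operatorname{vol}(K)/\ell$. $\square$

**Lemma 7** *Disjoint admissible subsets of a part have disjoint substitutes.*

*Proof* Let $A_1,A_2$ be disjoint, with substitutes $Y_1,Y_2$. We check, one hyperedge at a time, that

$$\kappa_{A_1}(Y_1\setminus Y_2)+\kappa_{A_2}(Y_2\setminus Y_1)\le\kappa_{A_1}(Y_1)+\kappa_{A_2}(Y_2).$$

For an inner hyperedge this is posimodularity. The contribution of a port outside $I(A_1)\cup I(A_2)$ cannot grow when the sets shrink.

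A port in $I(A_1)$ lies in $O(A_2)$. If it contributes $0$ on the right, it contributes $0$ on the left. If it contributes $1$ on the right, it lies in $I(Y_1)$ or in $O(Y_2)$. It then avoids $Y_2\setminus Y_1$ and contributes at most $1$ on the left. It never contributes more than $2$. Ports in $I(A_2)$ are symmetric.

Both differences are closed, so both are minimizers. Minimality of $Y_1$ gives $Y_1\cap Y_2=\emptyset$. $\square$

### 4.2 The Recursion

A *call* $(K,\tau,L,h)$ proceeds as follows.

1. Let $\ell=L/(4M^2)$. Let $E_K$ consist of the links inside $K$ that no ancestor of this call has deleted.
2. Run the step of Section 4.1. If $h=0$, first *pin* the terminals: for this step only, add $r$ hyperedges $\{t,\infty\}$ for each $t\in K\cap T$, where $\infty$ is a new vertex.
3. If $h>0$, each part $P$ has two children. The *light* child $(P,\tau/M,L,h-1)$ is always executed. The *heavy* child $(P,\tau,L/M,h-1)$ is executed with probability $1/M$, independently of all other choices.

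The root call is $(V,\tau_0,\Lambda,D)$ with $\tau_0=2\operatorname{vol}(V)/\Lambda$. The tree of all possible calls is deterministic, and chance only decides which calls are executed. Let $Z$ be the set of links deleted by executed calls.

**Lemma 8** *The set $Z$ satisfies (3) with $\Gamma=O(r^28^D)$.*

*Proof* Let $\Gamma_0=4M^2(176r^2+1)$. We show by induction on $h$ that an executed call and its descendants delete expected weight at most

$$88r\tau\,d(K)+88r^2\tau\Big(\frac2M\Big)^h|K\cap T|+(2^{h+1}-1)\,\Gamma_0\frac{\operatorname{vol}(K)}L.\tag{5}$$

For $h=0$ this follows from Lemma 6, since pinning adds $r|K\cap T|$ ports.

Let $h>0$. Add the bounds (5) of all children, weighted by their execution probabilities. The second terms sum to the second term of (5). The third terms sum to $(2^{h+1}-2)\Gamma_0\operatorname{vol}(K)/L$. By Lemma 6, the first terms sum to at most $(2/M)\cdot88r\tau\cdot3x\le44r\tau x$. Together with the call's own deletions, the first terms thus give at most

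$$88r\tau x+\operatorname{vol}(K)/\ell=88r\tau\,d(K)+\Gamma_0\operatorname{vol}(K)/L.$$

This proves (5). At the root, $d(V)=0$ and $|T|\le M^D$, which gives the lemma. $\square$

### 4.3 Rounding Lemma

We now show how to change a deficient set so that it agrees with closed sets on all parts but one.

**Lemma 9 (Rounding Lemma)** *Consider a call and a set $X'$ that is deficient for player $i$. Suppose that $A_P=X'\cap P$ is admissible for every part $P$. Then there is a set $X''$, deficient for $i$, of one of the following forms.*

1. *$X''$ arises from $X'$ by replacing every $A_P$ with $A_P^*$.*
2. *$X''$ arises in the same way, except that one part $P$ is left unchanged.*
3. *$X''=A_P\setminus A_P^*$ or $X''=A_P^*\setminus A_P$ for one part $P$.*

*If $h=0$, the first form can be chosen.*

*Proof* Call a part *stuck* if it contains a terminal of $i$ that lies in exactly one of $A_P$ and $A_P^*$. If $h=0$, no part is stuck. Otherwise the $r$ pins of that terminal would all be counted in $\kappa_{A_P}(A_P^*)\le r-1$.

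Suppose at most one part is stuck. Replace $A_P$ with $A_P^*$ in all other parts. The result $X''$ still separates $s_i$ from $t_i$. The inner hyperedges of a replaced part contribute $q(A_P)$ to $d(X')$ and $q(A_P^*)$ to $d(X'')$. Any other hyperedge that crosses $X''$ but not $X'$ lies in $I(A_P)\setminus I(A_P^*)$ or in $O(A_P)\setminus O(A_P^*)$ for some replaced part $P$. So (4) gives $d(X'')\le d(X')$.

Otherwise there are two stuck parts $P$ and $P'$, each containing one terminal of $i$. Assume $q(A_P)\le q(A_{P'})$. Let $X''$ be whichever of $A_P\setminus A_P^*$ and $A_P^*\setminus A_P$ contains the terminal in $P$. A hyperedge that crosses $X''$ is an inner hyperedge crossing $A_P$, or a mixed port, or is counted by $\kappa_{A_P}(A_P^*)$. By (4),

$$d(X'')\le2q(A_P)+m(A_P)\le q(A_P)+q(A_{P'})+m(A_P)\le d(X').$$

The last inequality holds because the three terms count different hyperedges, all of which cross $X'$. $\square$

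### 4.4 Exposing the Chains

Let $X$ be deficient for a player $i$, with $\omega(\delta(X))\le\tau_0$. We define a *route* for $X$ down the tree of possible calls. The route carries a current set $X'$, initially $X$. On entering a call $(K,\tau,L,h)$, it satisfies the following invariants.

- (R1) $X'$ is deficient for $i$.
- (R2) Every link crossing $X'$ has been deleted by an ancestor, or belongs to $E_K$ and crosses $X$.
- (R3) The short links of $E_K$ that cross $X$ have weight at most $\tau$.

These hold at the root. They imply that both $X\cap P$ and $X'\cap P$ are admissible for every part $P$.

In each call, replace $X'$ by the set $X''$ of Lemma 9. In form 1, the route ends. In forms 2 and 3, it continues into the distinguished part $P$. It enters the light child if $w_P(X\cap P)\le\tau/M$, and the heavy child otherwise.

The invariants are preserved. For (R3), note that $\ell$ never increases. For (R2), note that every link leaving a part has been deleted by this call or an ancestor, and that substitutes are closed.

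For the same reasons, all links crossing the final set of a route are deleted by calls on the route. We say that $X$ *succeeds* if all these calls are executed. Its final set is then exposed.

**Lemma 10** *In every $\Lambda$-chain, some set succeeds with probability at least $2^{-D-1}$.*

*Proof* We first show that, in a call $(K,\tau,L,h)$, the sets of the chain that enter the heavy child of a part $P$ have total weight at most $L/M$.

No split of type (a) applies to $P$. So each such set $X$ has $\operatorname{vol}(X\cap P)<\tau\ell$ or $\operatorname{vol}(P\setminus X)<\tau\ell$. Let $\hat X$ be the largest set of the first kind. Consider the short links of $E_K$ inside $P$ that cross some set of the first kind. Each of them lies inside $\hat X\cap P$ or crosses $\hat X$. The sum of $\omega(e)c(e)$ over these links is therefore at most $\tau\ell+\tau\ell$. By (1), summing over the sets of the first kind,

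$$\frac\tau M\sum_Xy_X\le\sum_Xy_X\,w_P(X\cap P)\le2\tau\ell.$$

The second kind is symmetric. The total weight is thus at most $4M\ell=L/M$.

Now suppose that sets of total weight $\mu$ enter a call $(K,\tau,L,h)$. We claim that, given that the call is executed, one of them succeeds with probability at least

$$2^{-h}\min\{1,\mu/L\}.$$

This is clear if one of the routes ends at the call, which covers the case $h=0$. Otherwise the weight is distributed among the children.

Consider a child that receives weight $\mu'$. By induction, it is executed and produces a success with probability at least $2^{1-h}\min\{1,\mu'/L\}$. For a heavy child this uses $\mu'\le L/M$, which makes the factors $1/M$ and $M$ cancel. These events are independent, and their probabilities sum to at least $z=2^{1-h}\min\{1,\mu/L\}\le1$. So one of them occurs with probability at least $1-e^{-z}\ge z/2$.

Finally, (1) gives $\sum_Xy_X\,\omega(\delta(X))\le\operatorname{vol}(V)$. Hence sets of total weight at least $\Lambda/2$ satisfy $\omega(\delta(X))\le\tau_0$ and enter the root. $\square$

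**Lemma 11** *Suppose that some routes enter a call $(K,\tau,L,h)$ and that their current sets are pairwise disjoint within $K$. Then each vertex of $K$ lies in at most $5^h$ of their final sets.*

*Proof* We use induction on $h$. Let $v$ lie in the part $P$. A rounding step never adds a vertex outside the set $K$ of its call. So a route that does not continue into $P$ can have $v$ in its final set only if $v\in A_P^*$. By Lemma 7, this happens for at most one route. This settles the case $h=0$.

If a route continues into $P$, its new set meets $P$ in a subset of $A_P$ or in a subset of $A_P^*$. Group these routes according to which case applies and which child they enter. In each of the four groups, the new sets are disjoint within $P$, by assumption or by Lemma 7. The total is thus at most $1+4\cdot5^{h-1}\le5^h$. $\square$

*Proof (Lemma 4)* By Lemma 8, it remains to verify Condition 2. Take $N_\Lambda(S)$ chains with disjoint largest sets. From each chain that has a successful set, choose one. By Lemma 10, the expected number of chosen sets is at least $2^{-D-1}N_\Lambda(S)$.

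Their final sets are exposed and deficient for $S$. By Lemma 11, no vertex lies in more than $5^D$ of them. Hence $\mathbf E\,\nu(S,Z)\ge N_\Lambda(S)/(2\cdot10^D)$. $\square$

## 5 Survivable Network Design with Penalties

### 5.1 Edge and Vertex Connectivity

*Proof (Theorem 1)* The edge version follows from Lemma 1 and Theorem 5.

For the vertex version we use a result of Chuzhoy and Khanna [7]. There are $p=O(r^3\log k)$ sets $R_1,\dots,R_p\subseteq T$ with the following property. For every player $i$ and every set $Q\subseteq T\setminus\{s_i,t_i\}$ with $|Q|<r$, some $R_j$ contains $s_i$ and $t_i$ and avoids $Q$. Their random construction finds such sets with high probability.

Let $C_j(S)$ be the cost, in the element version with reliable set $R_j$, of serving those players of $S$ whose terminals both lie in $R_j$. Then $C_j\le C$.

Conversely, take the union of optimal solutions for $C_1(S),\dots,C_p(S)$. Fix $i\in S$ and a set of fewer than $r_i$ edges and vertices other than $s_i,t_i$. This is a set of elements for some $R_j$ that contains both terminals, so its removal does not disconnect them. By Menger's theorem, $C\le\sum_jC_j$.

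The average of the coverage functions that Theorem 5 gives for $C_1,\dots,C_p$ has the required properties. $\square$

### 5.2 Budget Balance and Social Cost Approximation

*Proof (Theorem 2, first part)* From $f\le C\le\gamma f$ we obtain $f^\pi\le C^\pi\le\gamma f^\pi$. Run the mechanism of Theorem 4 for $f^\pi$. Its shares are $\gamma$-budget balanced for $C^\pi$.

The social cost of any set under $C^\pi$ lies between its social cost under $f^\pi$ and $\gamma$ times that value. So the mechanism is $\gamma(2H_k+1)$-approximate. $\square$

### 5.3 Running Time

*Proof (Theorem 2, second part)* Fix $r$. By Theorem 4, it suffices to construct $f$ with a ground set of polynomial size. This is done before any bids are seen. The values $C(\{i\})$ are minimum-cost flows, and the values $\lambda(Q)$ and $\mu(A)$ are minimum cuts. Polynomially many scales and calls occur. Three steps need more attention.

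*Finding splits and repairs.* Enumerate the at most $r-1$ hyperedges that meet both $A$ and $P\setminus A$. For every other hyperedge, contract its vertices in $P$.

For a split of type (b), also enumerate $3r$ ports for each side. For a repair, enumerate $I(A)$ and $O(A)$, one of which has fewer than $3r$ members. If a suitable $A$ exists, a minimum cut in the short links between the two groups of ports gives an admissible set $A'$. It has these ports on the prescribed sides and $q(A')\le q(A)$. In the case of a repair, $\kappa_{A'}\ge\kappa_A$, so $A'$ also needs a repair.

For a split of type (a), we use Räcke's theorem [24]. It gives in polynomial time a convex combination of trees such that each tree dominates all cuts, and the average exceeds each cut by a factor $O(\log n)$. Cap the volumes at $\tau\ell$ and round them down to multiples of $\tau\ell/(2|P|)$. If a split of type (a) exists, dynamic programming on the trees finds one with short-link weight $O(\tau\log n)$ and volume at least $\tau\ell/2$ on each side. Performing such splits increases $\Gamma$ by a factor $O(\log n)$ and leaves Lemmas 9 to 11 unchanged.

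*The minimax step.* At scale $\Lambda$, use the costs $c'(e)=\max\{c(e),\Lambda/(k|E|)\}$. Chains remain chains. For $\Lambda\le2kC(S)$, an optimal solution $F_S$ for $S$ has $c'(F_S)\le3C(S)$.

Run the multiplicative weights method [2] with one expert per link. Given its distribution $u$ in round $t$, draw $Z_t$ from the recursion with $\omega(e)=u(e)/c'(e)$. Give each $e\in Z_t$ the reward $\Lambda/c'(e)\le k|E|$. By (3), the expected reward under $u$ is at most $\Gamma$. After polynomially many rounds, the regret bound and Azuma's inequality show that, with high probability, each link $e$ is deleted in at most a fraction $2\Gamma c'(e)/\Lambda$ of the rounds.

*The expectations.* In each round, draw one order for Lemma 3. Replace the expectation in $f_0$ by the average over the rounds. Let $\varepsilon=1/(4k\,10^D)$. Since $|W(S)|\le2k$, polynomially many rounds suffice for Azuma's inequality and a union bound over all $2^k$ sets $S$. With high probability, the average of $|W(S)|$ is then at least $N_\Lambda(S)/(2\cdot10^D)-\varepsilon$. It is also at most $\varepsilon$ plus the average of $2rH_{2k}|F_S\cap Z_t|$. The proof of Theorem 5 goes through with different constants. $\square$

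## 6 Lower Bounds

### 6.1 Budget Balance versus Social Cost

*Proof (Theorem 3)* Fix $a\ge2$. A *gadget of depth $j$* at a vertex $x_0$ consists of a path $x_0,x_1,\dots,x_a$ through new vertices. If $j>1$, it also contains a gadget of depth $j-1$ at each of $x_0,\dots,x_{a-1}$.

Build a gadget of depth $b$ at a root $o$, and give all edges of this tree cost $0$. Join every other vertex to $o$ by an additional edge of cost $1$. Make each such vertex a player who needs two disjoint paths to $o$. The number of players satisfies $k\le(a+1)^b$.

In both versions, $C(S)$ is the number of members of $S$ that have no proper descendant in $S$. Buying their unit edges suffices. Conversely, their subtrees are disjoint, and a unit edge must leave each of them.

Let $\epsilon=1/b^2$. Suppose that $M(\xi)$ is $\beta$-budget balanced and $\alpha$-approximate with $\alpha<a\epsilon$.

Consider the path of any gadget. Give $x_1,\dots,x_a$ valuation $\epsilon$ and all other players valuation $0$. The optimal social cost is at most $1$, so the mechanism serves some $x_j$. Take the largest such $j$. In the served set, $x_j$ pays at most $\epsilon$, and all players outside $\{x_1,\dots,x_j\}$ pay $0$. Call $x_j$ the *tip* and $\{x_1,\dots,x_{j-1}\}$ the *stem*.

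Apply this argument to the top gadget, then to the next gadget at $x_{j-1}$, and so on. We obtain served sets $S_1,\dots,S_b$. Let $S$ be their union. No tip is a descendant of another, so $C(S)\ge b$.

Let $Q$ be the set of stem vertices in $S$. These lie on one path from the root. By cross-monotonicity, they pay at most $\sum_{i\in Q}\xi_i(Q)\le C(Q)\le1$ in $S$. Again by cross-monotonicity, each tip pays at most $\epsilon$ in $S$, and all remaining players pay $0$. Hence

$$1+\frac1\beta\le\frac b\beta\le\sum_{i\in S}\xi_i(S)\le1+b\epsilon=1+\frac1b.$$

This contradicts $b>\beta$. So $\alpha\ge a/b^2\ge(k^{1/b}-1)/b^2$. $\square$

*Remark 1* These instances have a 1-budget balanced cross-monotonic method: charge $1$ to each player who has no proper descendant in $S$. The obstacle is thus the combination of budget balance and efficiency. By Theorem 3, a polylogarithmic social cost guarantee for $r=2$ requires $\beta=\Omega(\log k/\log\log k)$.

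### 6.2 Dependence on the Requirement

**Proposition 1** *In the vertex version, there are instances with $r=k+1$ on which every cross-monotonic method has budget balance factor $\Omega(r^{1/6})$.*

*Proof* We encode a vertex cover game by a blocking construction of the kind used in [21]. The players of that game are the $k$ edges of a simple graph.

Join each vertex $x$ of the graph to a root $o$ at cost $1$. For each player $xy$, add a terminal with zero-cost edges to $x$, to $y$, to $o$, and to all other such terminals. The player needs $k+1$ internally disjoint paths from this terminal to $o$.

The direct edge and the other terminals supply $k$ paths. A further path exists exactly if $xo$ or $yo$ is bought. So $C$ is the vertex cover cost function. By [15], there are vertex cover games on $n$ vertices that require budget balance factor $\Omega(n^{1/3})$. The claim follows from $k\le n^2$. $\square$

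## 7 Conclusions

For subpolynomial requirements, survivable network design costs are within a subpolynomial factor of coverage functions. They therefore admit group-strategyproof mechanisms with subpolynomial guarantees, with or without penalties. Already for $r=2$, however, constant budget balance can force a polynomial loss in efficiency.

Our upper and lower bounds do not match. We do not know whether the factor $2^{O(\sqrt{\log k})}$ can be made polylogarithmic, whether the edge version needs any dependence on $r$, or whether the construction can run in time polynomial in $r$.
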